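# The Order of Boundary Points in Removal of Quantifiers by Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Manolios remove quantifiers from a CNF formula by adding resolvents that eliminate $X'$-boundary points, where $X'$ is a set of quantified variables. We ask how large these sets have to be. A derivation that discards no clauses has *order* at most $k$ if each resolvent eliminates an $X'$-boundary point of the current formula with $|X'|\le k$. We prove the following for minimally unsatisfiable formulas with all variables quantified.

- There are 3-CNF formulas on $n$ variables such that, in every refutation, all but an exponentially small share of the steps have order $\Omega(n)$.
- Refutations of order 1, when they exist, may all be exponentially longer than a refutation of order 2.
- Deciding whether a refutation of order 1 exists is NEXP-complete.

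The last two results use clauses of unbounded width. They extend to every fixed order for unsatisfiable formulas that need not be minimal.

## I. Introduction

The Quantifier Elimination Problem (QEP) asks for a CNF formula $F^*(Y)$ equivalent to a given formula $\exists X.F(X,Y)$. Goldberg and Manolios [1] solve it by eliminating boundary points. An assignment falsifying $F$ is an $X'$-boundary point if $X'$ is a minimal set of variables meeting every falsified clause. Resolvents are added to $F$ until no removable boundary point is left, and then the clauses with quantified variables are dropped.

Earlier work used only the case $|X'|=1$ [2]–[4]. A resolution that eliminates such a point is called *mandatory*. The share of mandatory resolutions was proposed there as a measure of proof quality. In [1], the passage from single variables to sets is described as crucial. Yet the algorithm of [1] searches only for one-variable boundary points, which it finds in restricted subformulas. This leaves a question about $F$ itself: *how large are the sets $X'$ whose boundary points a derivation has to eliminate?* We call this size the order of the derivation.

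Large order is easy to force by putting many independent contradictions side by side. The question becomes substantial when $F$ is minimally unsatisfiable. Then every variable $x$ has an $\{x\}$-boundary point, and every clause can take part in a mandatory resolution. Whether such a formula always has a refutation made of mandatory resolutions is a question that goes back to [2], [3]. We know of no earlier answer, and of no study of larger orders.

We make three contributions. First, we show that minimally unsatisfiable 3-CNF formulas can require order linear in the number of variables. This is optimal up to a constant factor. Second, we show that insisting on mandatory resolutions can increase proof length exponentially. Third, we show that it is NEXP-complete to recognize the minimally unsatisfiable formulas that have a refutation of order 1. No bound on length is part of this problem.

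The last two results come from one construction, which uses wide clauses. It builds a minimally unsatisfiable formula that simulates a given formula with a prescribed supply of boundary points.

Section II defines order. Section III gives the linear lower bound. Section IV describes the construction, and Section V applies it. Earlier work is discussed in Section VI, and Section VII concludes. All proofs are in the Appendix.

## II. Basic Definitions

*Notation:* A formula is a set of clauses, and no clause contains opposite literals. A *point* is a complete assignment. For an assignment $\alpha$, we write $[\alpha]$ for the clause consisting of all literals that $\alpha$ falsifies. For a set of variables $Z$, the expression $Z=0$ means that all of them are 0, and similarly for $Z=1$.

**Definition 1** ([1]). Let $X'\subseteq X$. A point $p$ falsifying $F(X,Y)$ is an **$X'$-boundary point** if every clause falsified by $p$ has a variable of $X'$, and no proper subset of $X'$ has this property. A clause **eliminates** this boundary point if it is falsified by $p$ and has no variable of $X'$.

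**Definition 2.** A **derivation** is a sequence of steps. Each step adds to the current formula a resolvent of two of its clauses on a variable of $X$, the **pivot**. No clause is discarded. The **length** is the number of steps. The derivation **solves QEP** if the clauses of the final formula that have no variable of $X$ are together equivalent to $\exists X.F$.

When $Y=\emptyset$ and $F$ is unsatisfiable, solving QEP means deriving the empty clause, and we speak of a **refutation**. In this case every boundary point is removable in the sense of [1]. All our lower bounds hold already in this case.

**Definition 3.** The **order of a step** is the least $|X'|$ such that its resolvent eliminates an $X'$-boundary point of the current formula. It is infinite if there is no such point. The **order of a derivation** is the largest order of its steps.

The steps of order 1 are the mandatory resolutions. It is convenient to describe order by partial assignments.

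**Definition 4.** A **face** is an assignment to all of $Y$ and some of $X$. Its **dimension** is the number of unassigned variables. A **$z$-edge** is a face in which only $z$ is unassigned. A face falsifies a clause if it sets every literal of the clause to 0. A face is **open** in a formula if it falsifies no clause of that formula. A **witness** of a step is a face that is open in the current formula and falsifies the resolvent.

**Proposition 1.**

1. A step has order at most $k$ iff it has a witness of dimension at most $k$.
2. The pivot is unassigned in every witness, and no face is a witness of two steps.
3. A $z$-edge falsifying a resolvent on $z$ is a witness iff it is open in the initial formula and falsifies no earlier resolvent on $z$.

Two clauses *clash* if they contain opposite literals. If the resolvents on $z$ clash pairwise, the last condition in item 3 is automatic.

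**Example 1.** Let $F$ consist of all four two-literal clauses on $x_1,x_2$. One can derive $x_2$, then $\overline{x}_2$, then the empty clause, with witnesses $(x_2=0)$, $(x_2=1)$ and $(x_1=0)$. This refutation has order 1. Suppose that $x_1$ and $\overline{x}_1$ are also derived before the last step. Both new steps have order 1, but they leave no open edge. The last step now has order 2. So mandatory resolutions can lead to a dead end.

**Proposition 2.** QEP for $\exists X.F$ can always be solved by a derivation of order at most $|X|$. The formula $\bigwedge_{x\in X}(x\wedge\overline{x})$ requires order $|X|$.

**Definition 5.** A **private point** of a clause $C$ of $F$ is a point falsifying $C$ and no other clause of $F$. An unsatisfiable formula is **minimally unsatisfiable** if every clause has a private point.

Unassigning a variable $z$ of $C$ in a private point of $C$ gives an open $z$-edge. So a minimally unsatisfiable formula has an open edge for each of its variables.

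**Remark 1.** Order is measured in the whole current formula, as is the termination condition of [1]. The algorithm of [1] assigns variables and sets clauses aside, which creates new boundary points. Our results therefore do not conflict with its completeness.

## III. Formulas That Need Linear Order

In this section, we show that minimal unsatisfiability saves at most a constant factor in Proposition 2.

**Proposition 3.** There is a constant $\varepsilon>0$ and, for infinitely many $n$, a minimally unsatisfiable 3-CNF formula on $n$ variables with the following properties. Every variable occurs in at most 48 clauses. In every refutation,

1. only $O(n)$ steps are mandatory;
2. the share of steps of order at most $\varepsilon n$ is at most $2^{-\varepsilon n}$.

In particular, every refutation has order greater than $\varepsilon n$.

The formula encodes an inconsistent system of parity equations. The system is expanding, so its refutations are exponentially long. Its matrix has a kernel of constant dimension, so only a constant number of points violate any given set of equations and no others. Hence there are too few open faces of small dimension to supply the steps with witnesses. The kernel is nevertheless large enough to give every clause a private point.

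## IV. Prescribing the Supply of Boundary Points

In this section, we show how to control which edges can serve as witnesses while keeping the formula minimally unsatisfiable.

**Definition 6.** A **constrained formula** is a pair $(G,E)$. Here $G$ is an unsatisfiable formula without the empty clause, and $E$ is a set of edges over its variables, given by a Boolean circuit. An **$E$-refutation** is a refutation of $G$ whose steps can be given pairwise distinct edges of $E$, so that a step on $z$ gets a $z$-edge falsifying its resolvent.

**Proposition 4.** There is a polynomial-time algorithm that maps a constrained formula $(G,E)$ of size $\sigma$ to a minimally unsatisfiable formula $F$ with the following properties.

1. Suppose $G$ has a refutation of length $L$ in which every step has a witness of dimension at most $k$ that can be extended to an edge of $E$. Then $F$ has a refutation of order at most $k$ and length at most $L+\sigma^{O(1)}$.
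2. If $F$ has a refutation of order 1 and length $L$, then $G$ has an $E$-refutation of length at most $L$.

**Remark 2.** The difficulty is that each clause needs a private point, and private points create open edges that we did not ask for. A single step witnessed by such an edge might bypass $E$.

We therefore attach tags to the clauses of $G$, which keep their resolvents away from these edges. Removing a tag brings in clauses of two hard formulas. One of them can be refuted only in the absence of negative literals of $G$, and the other only in the absence of positive ones. The unwanted edges are too few to refute either. This forces a refutation of $G$ to be carried out with the tags in place.

## V. Length and Existence of Low-Order Refutations

In this section, we give two applications of Proposition 4. The first shows that a proof consisting entirely of mandatory resolutions may have to be very far from optimal.

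**Proposition 5.** For infinitely many $r$ there is a minimally unsatisfiable formula of size $r^{O(1)}$ such that

1. it has a refutation of order at most 2 and length $r^{O(1)}$;
2. it has a refutation of order 1;
3. each of its refutations of order 1 has length $2^{\Omega(r)}$.

The second application shows how hard it is to avoid dead ends like that of Example 1.

**Proposition 6.** Deciding whether a minimally unsatisfiable CNF formula has a refutation of order 1 is NEXP-complete under polynomial-time many-one reductions.

In the reduction, each vertex of an exponentially large graph is represented by three resolvents that compete for one witness. Choosing among them colors the vertex. Since $\mathrm{NP}\ne\mathrm{NEXP}$, the property in Proposition 6 is unconditionally outside NP.

**Corollary 1.** Fix $k\ge1$, and consider unsatisfiable formulas that need not be minimal. Deciding whether there is a refutation of order at most $k$ is NEXP-complete. Proposition 5 holds with the order bounds 1 and 2 replaced by $k$ and $k+1$.

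## VI. Background

The connection between one-variable boundary points and resolution was established in [2]. In [3], it is observed experimentally that almost all steps of certain short proofs are mandatory. It is also proved there that every unsatisfiable formula has a proof eliminating only *cut* boundary points, a relaxed notion. Proposition 3 shows that some relaxation is necessary even for minimally unsatisfiable formulas. A SAT-solver based on boundary points is given in [4]. Boundary points for sets of variables come from [1], [5].

Other restrictions of resolution also have hard existence problems. Read-once resolution limits the use of clauses, and its existence problem is NP-complete [6]. When a width bound is part of the input, the problem is EXPTIME-complete, or PSPACE-complete for regular resolution [7]. Under a width bound it never hurts to derive one more admissible clause. Witnesses, in contrast, are used up, and there may be exponentially many of them.

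Our proofs use several known tools. Parity formulas on graphs are due to Tseitin [8], and their hardness on expanders to Urquhart [9]. We use the width method of Ben-Sasson and Wigderson [10]. Identifying variables along an expander while keeping a formula hard is familiar from Razborov's work [11]. Raising the rank of a matrix by changing its diagonal is folklore.

Selector variables were used to obtain minimally unsatisfiable formulas by Papadimitriou and Wolfe [12]. The implication cycle in Lemma 3 is the standard minimally unsatisfiable formula of deficiency two [13]. Our source of NEXP-hardness is succinct 3-colorability [14], written in the usual two-prover form.

## VII. Conclusion

We have measured the size of the sets needed in elimination of boundary points when no clauses are discarded. For minimally unsatisfiable formulas, sets of linear size can be necessary. When single variables suffice, using only them can cost an exponential increase in length. Whether they suffice is NEXP-complete to decide.

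We leave two questions open: a) whether Propositions 5 and 6 hold for 3-CNF formulas; b) whether Corollary 1 holds for minimally unsatisfiable formulas when $k\ge2$.

# Appendix

## Proofs of Section II

**Proof of Proposition 1.** Suppose the resolvent $C$ eliminates an $X'$-boundary point $p$. Unassigning $X'$ in $p$ gives a witness of dimension $|X'|$.

Conversely, complete a witness to a point $p$. This point falsifies $C$, and hence the current formula. Every clause of that formula falsified by $p$ has a variable unassigned in the witness. A minimal set $X'$ of unassigned variables with this property makes $p$ an $X'$-boundary point, and $C$ eliminates it. This proves item 1.

A face that falsifies $C$ and assigns the pivot falsifies a parent of $C$, so it is not open. A witness is no longer open after its step. This proves item 2.

Finally, take a $z$-edge open in the initial formula. It is a witness for the first resolvent that it falsifies. By item 2, this is a resolvent on $z$. Item 3 follows. ∎

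**Proof of Proposition 2.** Suppose some assignment $y$ to $Y$ is open in the current formula although $F(X,y)$ is unsatisfiable. Extend $y$ to a maximal open face $f$. Some variable $z$ is unassigned in $f$, and each value of $z$ makes $f$ falsify a clause. These two clauses are resolvable on $z$, and $f$ is a witness for their resolvent. Add the resolvent and repeat.

The number of open faces decreases, so the process stops. At that time the clauses over $Y$ exclude exactly those $y$ for which $F(X,y)$ is unsatisfiable.

In $\bigwedge_{x\in X}(x\wedge\overline{x})$, an open face assigns no variable of $X$. ∎

## Proofs of Section III

We use the following theorem of [10]. If every refutation of a 3-CNF formula on $n$ variables contains a clause with at least $w\ge3$ literals, then every refutation has length $2^{\Omega((w-3)^2/n)}$.

**Lemma 1.** For every large $N$ there is a matrix over $\mathbb F_2$ with $m=10N$ rows and between $m$ and $m+10$ columns, the columns having ten colors, such that:

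1. every row has exactly one 1 in each color;
2. every column has a positive even number of ones, at most 12;
3. the rank is $m-1$;
4. in every set $S$ of at most $N/10^5$ rows, at least $|S|/5$ rows have a 1 in a column where no other row of $S$ does.

*Proof.* Index the columns by $(c,i)$, where $c\in\mathbb Z_{10}$ is the color and $0\le i\le N$. Index the rows by $\mathbb Z_m$. Write each row uniquely as $r=a+10(i-1)$, with $0\le a\le9$ and $1\le i\le N$. Place ones in two ways.

- Choose a bit $\theta_r$. Put a 1 in column $(a,i-\theta_r)$ in both rows $r$ and $r+1$.
- For each color $c\notin\{a-1,a\}$, put a 1 in row $r$ and column $(c,\pi_{c,a}(i))$. Here $\pi_{c,a}$ is a permutation of $\{1,\dots,N\}$.

The first rule gives row $r$ the colors $a-1$ and $a$, so item 1 holds. A column receives 0, 2 or 4 ones from the first rule. It receives 8 from the second rule if $i\ge1$, and none otherwise. Deleting zero columns at the end gives item 2.

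*Choice of the permutations.* Choose them uniformly and independently. Fix $s\le N/10^5$ rows, and reveal one at a time their $8s$ entries given by the second rule. Given the earlier entries, each falls in an already seen column with probability at most $s/(N-s)\le 2s/N$. So the probability that some $s$ rows meet fewer than $6s$ columns through these entries is at most

$$\binom{10N}{s}\,2^{8s}\left(\frac{2s}{N}\right)^{2s}\le\left(\frac{28000\,s}{N}\right)^s\le 3^{-s}.$$

The sum over $s\ge1$ is less than 1. Fix permutations for which none of these events occurs.

Whatever the bits $\theta_r$ are, any $s\le N/10^5$ rows have $10s$ ones in at least $6s$ columns. So at least $2s$ columns contain exactly one of these ones. They involve at least $2s/10$ rows, which is item 4.

*Choice of the bits.* Put $\theta_{m-1}=0$. Let $e$ with a subscript denote a unit vector. The matrix is

$$A(\theta)=A(0)+\sum_{r=0}^{m-2}\theta_r\,\alpha_r\beta_r^{\mathsf T},\qquad \alpha_r=e_r+e_{r+1},\quad \beta_r=e_{(a,i)}+e_{(a,i-1)}.$$

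The vectors $\alpha_r$ are linearly independent, and so are the vectors $\beta_r$. Hence there are matrices $P,Q$ such that $P\alpha_r$ and $Q\beta_r$ both equal the $r$-th unit vector of $\mathbb F_2^{m-1}$. Then

$$PA(\theta)Q^{\mathsf T}=PA(0)Q^{\mathsf T}+\operatorname{diag}(\theta_0,\dots,\theta_{m-2}).$$

The determinant is a multilinear polynomial in which $\theta_0\cdots\theta_{m-2}$ has coefficient 1. So it is nonzero for some choice of bits. For this choice the rank is at least $m-1$. It is exactly $m-1$ because the rows sum to zero. ∎

**Proof of Proposition 3.** Turn the rows of Lemma 1 into equations whose right-hand sides sum to 1. List the variables of a row by color. Replace its equation $z_1+\dots+z_{10}=b$ by eight *short equations*, using seven new variables that belong to this row only:

$$z_1+z_2+h_2=0,\qquad h_{j-1}+z_j+h_j=0\ \ (3\le j\le 8),\qquad h_8+z_9+z_{10}=b.$$

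Encode each short equation by four clauses, and call the result $F$. It has $n$ variables, where $8m\le n\le 8m+10$. Each variable occurs in at most 12 short equations, hence in at most 48 clauses.

A linear dependency among the left-hand sides must use all or none of the short equations of each row. By Lemma 1, the only nonempty dependency is the sum of all of them. So $F$ is unsatisfiable, the rank is $8m-1$, and the kernel has dimension at most 11.

*Minimality.* Changing the right-hand side of any one short equation makes the system solvable. So some point violates only that equation.

Take bits $\gamma_1,\dots,\gamma_{10}$ with sum 0. Add $\gamma_j$ to every variable of the $j$-th color, and add $\gamma_1+\dots+\gamma_j$ to every $h_j$. This changes no left-hand side. The three variables of a short equation are shifted by the sums of $\gamma$ over three nonempty sets that partition the colors. So every shift of even parity occurs. Thus each of the four clauses of the equation has a private point.

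*Length.* Let $\mu(C)$ be the least number of rows whose clauses imply $C$. Initial clauses have $\mu\le1$, and the empty clause has $\mu=m$. The value at a resolvent is at most the sum of the values at its parents. Put $\tau=N/10^5$. For large $N$, every refutation therefore has a clause $C$ with $\tau/2<\mu(C)\le\tau$.

Let $S$ be a smallest set of rows implying $C$. Let $r\in S$ have a matrix variable $z$ that occurs in no other row of $S$. Some point satisfies $S\setminus\{r\}$ and falsifies $C$. By changing only $z$ and the new variables of $r$, we can make it satisfy all of $S$, and hence $C$. So $C$ contains one of these variables.

Different rows $r$ give different variables. By item 4 of Lemma 1, $C$ has at least $\tau/10=\Omega(n)$ literals. So every refutation has length at least $2^{\delta n}$ for a constant $\delta>0$.

*Counting witnesses.* Take an open face of dimension at most $k$, and complete it by zeros. The resulting point can violate only short equations containing an unassigned variable of the face. There are at most $12k$ of these. The set of violated equations determines the point up to a kernel vector. So the number of such faces is at most

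$$2^{12k+11}\sum_{j\le k}\binom nj .$$

By Proposition 1, this also bounds the number of steps of order at most $k$. For $k=1$ it is $O(n)$. For $k=\lfloor\varepsilon n\rfloor$ and $\varepsilon\le 1/2$, it is at most $2^{(\mathrm H(\varepsilon)+12\varepsilon)n+11}$, where $\mathrm H$ is binary entropy. Choose $\varepsilon$ with $\mathrm H(\varepsilon)+13\varepsilon<\delta$, and take $n$ large. ∎

## Proofs of Section IV

We need a hard formula with a refutation of order 1, a way to add private points, and a standard fact about restrictions.

**Lemma 2.** Given a large $r$, one can build in polynomial time a minimally unsatisfiable formula $T$ with $\Theta(r)$ variables and clauses such that every refutation has length $2^{\Omega(r)}$, and some refutation has order 1 and length $2^{O(r)}$.

*Proof.* Take an explicit bounded-degree expander on vertices $1,\dots,l$, where $l=\Theta(r)$. Add the cycle through $1,\dots,l$. To avoid confusion with faces, we call graph edges *arcs*. Let $T$ be the Tseitin formula of this graph. It has a variable for each arc and the clauses of a parity equation at each vertex, with right-hand sides summing to 1.

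Such formulas require length $2^{\Omega(l)}$ on bounded-degree graphs in which every set of $l/3$ to $2l/3$ vertices has $\Omega(l)$ outgoing arcs [10]. Adding the cycle preserves this condition.

Deleting a vertex leaves our graph connected. So an assignment to the arcs at a vertex that violates its equation extends to a solution of all other equations. Hence $T$ is minimally unsatisfiable.

Let $x_i$ be the variable of the arc $\{i,i+1\}$ for $i<l$, and call the remaining variables *chords*. Let $\alpha$ assign the chords with an end in $\{1,\dots,i\}$. For $i<l$, equations $1,\dots,i$ force a value of $x_i$. Let $D_i(\alpha)$ be $[\alpha]$ together with the literal asserting this value. Put $D_l(\alpha)=[\alpha]$.

The clauses $D_1(\alpha)$ are initial. Each $D_{i+1}(\alpha)$ is a resolvent on $x_i$ of a clause $D_i$ and a clause of vertex $i+1$. Derive all of them, in increasing order of $i$.

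For a witness, extend $\alpha$ to all chords. Choose $x_1,\dots,x_{i-1}$ to satisfy equations $1,\dots,i-1$. Choose $x_{i+1},\dots,x_{l-1}$ to satisfy equations $i+2,\dots,l$. This $x_i$-edge is open in $T$. If $i+1<l$, it gives $x_{i+1}$ the value opposite to the forced one, since otherwise the system would be solvable. So it falsifies $D_{i+1}(\alpha)$.

Finally, resolve the clauses $D_l(\alpha)$ along the complete decision tree that reads the chords in a fixed order. At a node with pivot $z$, extend the node's assignment to all chords. Choose the $x_i$ to satisfy every equation except the one at one end of $z$, and then unassign $z$. This edge is open in $T$ and falsifies the resolvent.

For every pivot the resolvents clash pairwise, so Proposition 1 applies. ∎

**Lemma 3.** Let $H=\{C_1,\dots,C_m\}$ be unsatisfiable, with variable set $V$ of size $\nu$. For each $i$, let $o_i$ be a point satisfying $C_i$. One can build in polynomial time a minimally unsatisfiable formula $F$ on $V$ and new variables $s=(s_1,\dots,s_m)$ such that:

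1. Setting $s=0$ turns $F$ into $H$.
2. A refutation of $H$ of order at most $k$ and length $L$ gives a refutation of $F$ of order at most $k$ and length $L+O(m\nu+m^2)$.
3. Call an open $z$-edge of $F$ **extra** if $z\in V$ and $s\ne0$. There are at most $2m\nu^2$ extra edges. For each of them there is an $i$ such that either
   - it agrees with $o_i$ on $V\setminus\{z\}$, or
   - $z$ occurs in $C_i$, and the edge agrees with $o_i$ on all variables of $V$ outside $C_i$.

*Proof.* We first build, for each $i$, a small minimally unsatisfiable formula containing $C_i$. To describe it, rename literals so that $o_i$ is the all-one point. Let $z_1,\dots,z_d$ be the variables occurring positively in $C_i$; then $d\ge1$. Let $V'$ consist of the other variables. Let $A_i$ consist of

- the clause $[o_i]$;
- the unit clauses $z$ for $z\in V'$;
- if $d\ge2$, the implications $\overline z_{j-1}\vee z_j$ for $1\le j\le d$, where $z_0=z_d$.

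The formula $C_i\wedge A_i$ is unsatisfiable. The point $a_i$ with $z_1=\dots=z_d=0$ and $V'=1$ is private for $C_i$. The point $o_i$ is private for $[o_i]$. Flipping $z\in V'$ in $o_i$ gives a private point of the unit $z$. Flipping $z_j$ gives one of $\overline z_{j-1}\vee z_j$.

Consider an open $z$-edge of $C_i\wedge A_i$. All its assigned variables in $V'$ are 1. If $z\in V'$, then $z_1=\dots=z_d$, and their common value can be 0 only if $z$ occurs in $C_i$. If $z=z_j$, the remaining implications allow at most $d$ assignments. So there are at most $2\nu^2$ open edges, and each has one of the two forms in item 3.

The formula $C_i\wedge A_i$ has the following refutation of order 1 and length at most $2\nu$.

- Resolve $z_1,\dots,z_{d-1}$ out of $C_i$, in this order, using the implications. The witnesses are the edges through $a_i$.
- Resolve $z_{d-1},\dots,z_1$ out of $[o_i]$, in this order, using the implications.
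- Resolve the two results on $z_d$, and then use the units.

In the last two stages the witnesses are the edges through $o_i$. An edge of the second stage does not falsify the earlier resolvent on its pivot, because that resolvent contains $z_d$.

*The formula $F$.* Consider the decision tree that reads $s_1,\dots,s_m$ in order and stops early if it sees a second 1. Its leaves are the zero vector, the unit vectors $e_i$, and assignments with two ones. Let $F$ consist of

- $C_i\vee\bigvee_{j\ne i}s_j$, for every $i$;
- $D\vee[e_i]$, for every $i$ and $D\in A_i$;
- $[\lambda]$, for every leaf $\lambda$ with two ones.

At $s=0$ this formula becomes $H$. At $s=e_i$ it becomes $C_i\wedge A_i$. At a leaf $\lambda$ with two ones, $[\lambda]$ is falsified and all other clauses are satisfied. Minimal unsatisfiability and items 1 and 3 follow.

For item 2, first repeat the refutation of $H$, extending its witnesses by $s=0$. Every resolvent descends from two different initial clauses, so it contains every $s_j$. The result is $s_1\vee\dots\vee s_m$.

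Next repeat the refutation of each $C_i\wedge A_i$, extending its witnesses by $s=e_i$. This assignment satisfies the resolvents made in all earlier runs. The result is $[e_i]$.

Finally, resolve along the decision tree. At a node $\rho$ with pivot $s_l$, take an $s_l$-edge extending $\rho$ and $o_l$. Its two completions reach different leaves, so it falsifies no clause of the last two kinds. Every clause of the first kind contains $s_l$ or is satisfied by $o_l$. So this edge is open in $F$. The resolvents on $s_l$ clash pairwise, so it is a witness. ∎

**Lemma 4.** Given a refutation of $F$ and an assignment $\rho$, there is a refutation of $F$ restricted by $\rho$ with the following property. Its steps correspond injectively to steps of the given refutation. Corresponding steps have the same pivot, and the new resolvent is a subclause of the old one.

*Proof.* By induction, associate with each clause not satisfied by $\rho$ a subclause of its restriction, available in the new derivation. For an initial clause use its restriction. For a resolvent whose pivot is assigned, reuse the subclause of the unsatisfied parent. If the pivot is unassigned, both parents are unsatisfied. Reuse one of their subclauses if it lacks the pivot, and otherwise resolve the two. ∎

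**Proof of Proposition 4.** Let $G=\{C_1,\dots,C_m\}$ have variable set $Z$.

*Construction.* Take three copies $T_1,T_2,T_3$ of the formula $T$ of Lemma 2, on disjoint sets $U_1,U_2,U_3$ of new variables. Its parameter $r$ is fixed below. Take also tags $t=(t_1,\dots,t_m)$ and a variable $g$. Let $B$ consist of the following clauses, for all $i,j$ and all $K_1\in T_1$, $K_2\in T_2$:

$$C_i\vee\bigvee_{l\ne i}t_l\vee g,\qquad\quad \overline t_j\vee K_1\vee K_2\vee g,\qquad\quad \overline g\vee K_1\vee K_2 .$$

Clauses of the first kind are called *main*. The formula $B$ is unsatisfiable, since the other clauses force $g=0$ and $t=0$.

Call a $z$-edge over the variables of $B$ *admissible* in the following cases.

| Variable $z$ | Condition on the edge |
|---|---|
| in $Z$ | its $Z$-part is in $E$, and $t=0$, $g=0$, $U_1=U_2=1$ |
| in $U_1$ | $t=0$ and $Z=0$ |
| in $U_2$ | $t=0$ and $Z=1$ |
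| a tag or $g$ | none |

We now close all other edges. Introduce variables $w_{z,0},w_{z,1}$ for each variable $z$ of $B$. The *code* of an edge sets $w_{z,b}=1$ iff the edge gives $z$ the value $b$ or leaves it unassigned. Take a circuit that accepts exactly the codes of admissible edges. Let $W$ consist of its input and gate variables. Let $M$ consist of

- the clauses defining the gates and asserting the output;
- the clauses $\overline w_{z,1}\vee z$ and $\overline w_{z,0}\vee\overline z$;
- the unit clauses $u$ for $u\in U_3$.

Suppose an edge $e$ over the variables of $B$ is extended to all of $W\cup U_3$ without falsifying a clause of $M$. Then $W$ holds the code of an admissible edge $e'$. The variable unassigned in $e'$ cannot be assigned in $e$, and the other variables must agree. So $e=e'$. Conversely, an admissible edge has exactly one such extension, which we call its *lift*.

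Let $H$ consist of $B$ and all non-tautological clauses $D\vee K_3$ with $D\in M$ and $K_3\in T_3$. Every assignment to $U_3$ falsifies a clause of $T_3$. Also, no open edge of $H$ assigns all the variables of $B$. Therefore:

$(*)$ The open edges of $H$ are exactly the lifts of the admissible edges open in $B$.

For each clause of $H$, choose a satisfying point with $t=1$ and $U_1=U_2=1$. This is possible because every clause has a variable in $\{g\}\cup U_3$. Let $F$ be the formula that Lemma 3 gives for $H$ and these points.

The number $P$ of extra edges is at most $(\sigma+r)^c$ for an absolute constant $c$. So we can fix $r=O(\log\sigma)$ such that every refutation of $T$ has more than $P$ steps. The refutation of order 1 in Lemma 2 then has length $\sigma^{O(1)}$.

*Proof of item 1.* By Lemma 3, it suffices to refute $H$. We use five stages.

1. Repeat the given refutation on the main clauses, obtaining $t_1\vee\dots\vee t_m\vee g$. Let a given witness extend to $e\in E$. Assign the variables outside $Z$ as in the lift of the admissible edge with $Z$-part $e$. The other clauses of $B$ are then satisfied. No clause of $M$ is falsified, since the lift falsifies none. So the extended face is a witness.

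2. For every pair $K_1,K_2$, resolve out $t_1,\dots,t_m$ to obtain $K_1\vee K_2\vee g$. For the step on $t_j$, set $g$ and the other tags to 0. Give $U_1,U_2$ private points of $K_1,K_2$, and let $Z$ satisfy $C_j$. All main clauses other than the $j$-th contain $t_j$, so this edge is open in $B$. It satisfies the resolvents made for other pairs.

3. For every pair, resolve on $g$ to obtain $K_1\vee K_2$, using the same private points. Every $g$-edge is open in $B$.

4. For every $K_2$, repeat the order-1 refutation of $T_1$ on the clauses $K_1\vee K_2$, obtaining $K_2$. Extend its witnesses by $g=1$, $t=0$, $Z=0$ and a private point of $K_2$.

5. Repeat the order-1 refutation of $T_2$. Extend its witnesses by $g=1$, $t=0$, $Z=1$ and any assignment to $U_1$.

In stages 2–5, each edge is admissible and open in $B$, and falsifies no earlier resolvent on its pivot. By $(*)$ and Proposition 1, its lift is a witness. These stages have total length $\sigma^{O(1)}$.

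*Proof of item 2.* Take a refutation of $F$ of order 1, and choose a witness edge for each step. Apply Lemma 4 with $s=0$ and $g=0$, and call the result $\Pi$. Each step of $\Pi$ keeps the edge of the corresponding old step. These edges are distinct and open in $F$. Each leaves the pivot unassigned and falsifies the resolvent.

Call a step *extra* if its edge is extra, and *regular* otherwise. The edge of a regular step is described by $(*)$, with $s=0$. We have three facts.

- **(A)** At most $P$ steps are extra, and every step on $U_3$ is extra.
- **(B)** The resolvent of a regular step on $U_1$ has no negative tag and no negative $Z$-literal. The resolvent of a regular step on $U_2$ has no negative tag and no positive $Z$-literal.
- **(C)** The edge of every step on $Z$ has $U_1=U_2=1$. If it has $t=0$, the step is regular.

Only (C) for extra edges needs an argument. A clause of $H$ with a variable of $Z$ has no variable of $U_1\cup U_2$, and it omits at least one tag. Our chosen points set all these variables to 1. So both alternatives in item 3 of Lemma 3 give $U_1=U_2=1$ and $t\ne0$.

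Call a clause of $\Pi$ *pure* if it is a main clause or descends from main clauses only. A pure clause consists of $Z$-literals and positive tags.

**Claim.** Some pure clause has no $Z$-literal.

Assume the contrary. We go through $\Pi$ and maintain sets of clauses $\mathcal K_1,\mathcal K_2,\mathcal K_3$, initially $T_1,T_2,T_3$. At an extra step, we may add to one set a resolvent of two of its clauses. By (A) and the choice of $r$, these sets never contain the empty clause.

Call a clause *negative* if it has no positive literal. We show that every non-pure clause $C$ has at least one of four types.

- **Type 0:** $C$ contains a negative tag, a clause of $\mathcal K_1$ and a clause of $\mathcal K_2$.
- **Type 1:** $C$ contains a clause $K\in\mathcal K_1$, and either $K$ is negative or $C$ has a negative $Z$-literal.
- **Type 2:** $C$ contains a clause $K\in\mathcal K_2$, and either $K$ is negative or $C$ has a positive $Z$-literal.
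- **Type 3:** $C$ contains a clause of $\mathcal K_3$.

Non-pure initial clauses have type 0 or 3. Consider a step with a non-pure parent.

*Pivot in $U_3$.* Both parents are non-pure. Types 0, 1 and 2 pass to the resolvent, so suppose both parents have type 3. If one of the two clauses from $\mathcal K_3$ omits the pivot, the resolvent contains it. Otherwise add their resolvent to $\mathcal K_3$, which (A) permits.

For every other pivot, type 3 passes to the resolvent. So we may assume from now on that neither parent has type 3.

*Pivot in $W$.* Every type passes to the resolvent.

*Pivot in $Z$.* The resolvent inherits a clause of $\mathcal K_1$ or $\mathcal K_2$ from a non-pure parent. By (C), that clause is negative. So the resolvent has type 1 or 2.

*Pivot $t_j$.* Types 1 and 2 pass to the resolvent, so suppose neither occurs. The parent containing $\overline t_j$ is non-pure and so has type 0. If the other parent has type 0, it has a negative tag other than $\overline t_j$, and the resolvent has type 0. Otherwise the other parent is pure, and by assumption it has a $Z$-literal. The resolvent then has type 1 or 2, according to the sign of this literal.

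*Pivot in $U_1$.* Both parents are non-pure. Type 2 passes to the resolvent, so suppose both have type 0 or 1. Let $K^+,K^-\in\mathcal K_1$ be the clauses certifying these types, in the parents with the positive and the negative pivot literal respectively. If one of them omits the pivot, the type of its parent passes to the resolvent.

Otherwise $K^+$ is not negative. Its parent therefore has a negative tag (type 0) or a negative $Z$-literal (type 1). This literal stays in the resolvent, so the step is extra by (B). Add the resolvent of $K^+$ and $K^-$ to $\mathcal K_1$. The new clause then has the type of the parent containing $K^+$.

*Pivot in $U_2$.* The argument is the same, with types 1 and 2 exchanged and positive $Z$-literals in place of negative ones.

The empty clause has none of the four types, and by assumption it is not pure. This contradiction proves the claim.

Take a pure clause without $Z$-literals, and erase the tags from its derivation. All pivots of this derivation are in $Z$, so we get a refutation of $G$ of length at most $L$. Before the erasure, each resolvent descended from two different main clauses and so contained every tag. Its edge therefore has $t=0$, and the step is regular by (C). The edge of a regular step on $Z$ is determined by its $Z$-part, which lies in $E$. So the $Z$-parts are pairwise distinct, and we have an $E$-refutation. ∎

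## Proofs of Section V

**Definition 7.** Let $\Lambda_1,\dots,\Lambda_l$ be sets of literals, each containing an opposite pair. Their **chain**, on new variables $x_1,\dots,x_{l-1}$, consists of the clauses

$$\overline x_{j-1}\vee x_j\vee\lambda\qquad(1\le j\le l,\ \lambda\in\Lambda_j),$$

with $\overline x_0$ and $x_l$ omitted. The clauses with index $j$ form **link $j$**. **Position $j$** is the assignment with $x_i=1$ for $i<j$ and $x_i=0$ for $i\ge j$. An $x_j$-edge is **standard** if it agrees with position $j$.

A chain is unsatisfiable. Position $j$ satisfies every link except link $j$. A standard edge falsifies no clause of the chain.

**Proof of Proposition 5.** Let $T$ be a formula from Lemma 2, and let $r$ now denote its number of variables $z_1,\dots,z_r$. Let $G$ be $T$ together with the chain of the sets $\Lambda_j=\{z_j,\overline z_j\}$. Let $E$ consist of all $z_j$-edges, for all $j$. Apply Proposition 4 to $(G,E)$.

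For item 1, first resolve the two clauses of each link $j$ on $z_j$. A witness is an open $z_j$-edge of $T$ together with position $j$. Then resolve the results on $x_1,\dots,x_{r-1}$, obtaining $x_2,\dots,x_{r-1}$ and finally the empty clause. For the step on $x_j$, combine any open edge of $T$ with position $j$, and unassign $x_j$. This face falsifies the resolvent and no earlier clause. It has dimension 2 and extends to an edge of $E$. So item 1 of Proposition 4 applies.

For item 2, take the order-1 refutation of $T$. Extend each witness for $z_j$ by position $j$. It remains a witness in $G$, since both clauses of link $j$ contain the variable $z_j$. Again item 1 of Proposition 4 applies.

For item 3, note that an $E$-refutation never resolves on an $x_j$. Every chain clause has such a variable, so none is an ancestor of the empty clause. Thus an $E$-refutation contains a refutation of $T$ and has length $2^{\Omega(r)}$. Apply item 2 of Proposition 4. ∎

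**Proof of Proposition 6.** A formula on $\nu$ variables has $3^\nu$ faces. So a refutation of finite order has at most $3^\nu$ steps, and it can be guessed and checked in exponential time. Minimal unsatisfiability can also be checked in exponential time. This gives membership in NEXP.

For hardness, consider the following problem. A circuit computes a relation $R(u,v,a,b)$, where $u,v\in\{0,1\}^n$, $n\ge1$, and $a,b\in\{1,2,3\}$. Are there functions $\varphi,\psi$ such that $R(u,v,\varphi(u),\psi(v))$ holds for all $u,v$?

Deciding 3-colorability of a graph on $\{0,1\}^n$ whose adjacency relation is given by a circuit is NEXP-complete [14]. It reduces to this problem: let $R$ require $a=b$ when $u=v$, and $a\ne b$ when $u,v$ are adjacent.

*Construction.* Let $V$ consist of the variables $u_1,\dots,u_n$, $p_1,p_2,p_3$, $q_1,q_2,q_3$ and $v_1,\dots,v_n$. The *first chain* has variables $x_1,\dots,x_{2n+1}$ and the sets

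$$\Lambda_j=\{u_j,\overline u_j\},\qquad \Lambda_{n+2+j}=\{v_j,\overline v_j\}\qquad(1\le j\le n),$$

$$\Lambda_{n+1}=\{p_a,\overline p_a:1\le a\le3\},\qquad \Lambda_{n+2}=\{q_b,\overline q_b:1\le b\le3\}.$$

The *second chain* has its own variables $x'$ and one set $\{z,\overline z\}$ for each $z\in V$. Add a new literal $h$ to every clause of the first chain, and $\overline h$ to every clause of the second. The union $G$ is unsatisfiable.

The set $E$ is given by the table below. In addition, all its $x_j$-edges are standard and have $h=0$, $x'=0$.

| Unassigned variable | Condition on the edge |
|---|---|
| $x_j$, $j\notin\{n,n+1,n+2\}$ | $p=q=111$ |
| $x_n$ | $v=0$, $q=111$, $p\in\{000,111\}$ |
| $x_{n+2}$ | $u=0$, $p=111$, $q\in\{000,111\}$ |
| $x_{n+1}$ | $R(u,v,a,b)$ holds whenever $p_a=q_b=0$ |
| $h$ | $x=0$ |
| a variable of $V$ or $x'$ | $h=1$ and $x=1$ |

The pair $(G,E)$ can be built in polynomial time. By Proposition 4, it suffices to prove the following two statements.

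*If $\varphi,\psi$ exist, then $G$ has a refutation with a witness in $E$ at every step.* Proceed as follows.

1. Resolve on $x_1,\dots,x_{n-1}$ to obtain $[u]\vee x_n\vee h$ for all $u$. Resolve on $x_{2n+1},\dots,x_{n+3}$ to obtain $\overline x_{n+2}\vee[v]\vee h$ for all $v$. Derive each intermediate clause once. Use edges with $p=q=111$.

2. For each $u$, with $a=\varphi(u)$, resolve on $x_n$ to obtain $[u]\vee p_a\vee x_{n+1}\vee h$ and $[u]\vee\overline p_a\vee x_{n+1}\vee h$. Use $p=000$ and $p=111$ respectively. Do the same on $x_{n+2}$ for each $v$, with $q_b$ and $b=\psi(v)$.

3. For each $u,v$, make the four resolutions on $x_{n+1}$ between these clauses. Set $p_a,q_b$ so as to falsify the resolvent, and set the other variables of $p,q$ to 1. The edge is in $E$ because $R(u,v,a,b)$ holds.

4. Resolve along the second chain from its first link, obtaining $[\alpha]\vee\overline h$ for every assignment $\alpha$ to $V$. Again derive each intermediate clause once. Use standard edges with $h=1$ and $x=1$.

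5. For each $\alpha$, resolve $[\alpha]\vee\overline h$ with the clause of stage 3 whose $V$-part is falsified by $\alpha$. This gives $[\alpha]$. Use an $h$-edge extending $\alpha$ with $x=0$.

6. Resolve the clauses $[\alpha]$ along the complete decision tree that reads $V$ in a fixed order. For a step on $z$, take $h=1$ and $x=1$, and put $x'$ in the position of the link of $z$.

In each case, variables not yet specified are set so as to falsify the resolvent and meet the conditions on $E$. All these edges are open in $G$. For each pivot the resolvents clash pairwise. So the edges are witnesses by Proposition 1.

*If $G$ has an $E$-refutation, then $\varphi,\psi$ exist.* In an $E$-refutation, every clause with a negative $x$-literal contains the literal $h$. This holds initially and is preserved by steps on variables other than $h$. A resolvent on $h$ is falsified by an edge with $x=0$, so it has no negative $x$-literal.

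A resolvent on a variable of $V$ is falsified by an edge with $h=1$ and $x=1$. So it contains neither the literal $h$ nor a positive $x$-literal. By the previous paragraph, it has no $x$-literal at all.

Apply Lemma 4 with $h=0$, keeping the edges. We get a refutation of the first chain in which resolvents on $V$, and hence their parents, have no $x$-literals. So no step on $V$ is an ancestor of a step on an $x$-variable.

Let $\mathcal C$ be the set of clauses without $x$-literals that are produced by steps on $x$-variables. The empty clause follows from $\mathcal C$, so $\mathcal C$ is unsatisfiable. By induction, a clause derived using only $x$-pivots has the form

$$\overline x_{i-1}\vee x_j\vee\lambda_i\vee\dots\vee\lambda_j,\qquad\lambda_l\in\Lambda_l,$$

with $\overline x_0$ and $x_{2n+2}$ omitted.

Fix $u,v$ and set $p=q=000$. This assignment falsifies a clause of $\mathcal C$, which must be $[u]\vee p_a\vee q_b\vee[v]$ for some $a,b$. The edge of its step has $p_a=q_b=0$. By the table, the pivot is $x_{n+1}$ and $R(u,v,a,b)$ holds.

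One parent of this clause is $[u]\vee p_a\vee x_{n+1}$. It is a resolvent on some $x_j$ with $j\le n$, and its edge has $p_a=0$. So $j=n$ and $p=000$. For the given $u$, the set $E$ contains exactly one such edge, and an edge serves only one step. Hence $a$ depends on $u$ alone. The same argument for the other parent shows that $b$ depends on $v$ alone. These dependencies define $\varphi$ and $\psi$. ∎

**Proof of Corollary 1.** Let $F$ be a formula constructed for Proposition 5 or 6. Let $F^{(k)}$ be the conjunction of $k$ copies of $F$ on disjoint variables.

A refutation of $F$ of order at most $j$ can be carried out in the first copy. Extend each witness by an open edge in every other copy. This gives a refutation of $F^{(k)}$ of the same length and of order at most $j+k-1$.

Conversely, take a refutation of $F^{(k)}$ of order at most $k$. An open face leaves a variable unassigned in every copy. So a witness of dimension at most $k$ restricts to an edge in each copy. Clauses of different copies cannot be resolved with each other. The steps in the copy that produces the empty clause therefore form a refutation of $F$ of order 1, and of no greater length.

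Both claims now follow from Propositions 5 and 6. Membership in NEXP is proved as before. ∎
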